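# DISTRIBUTION-FREE INVARIANT INDUCTION FOR HOMEOMORPHISM GROUPS THAT CONTAIN THE TRANSLATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Φ be any group of homeomorphisms of $R^n$ that contains the translations. We prove that, after a linear change of coordinates, the features fall into three kinds. On the ordinal features Φ acts by permutations and monotone maps. On the quantitative features it acts analytically through a finite-dimensional Lie group. The remaining features are nominal: if a Φ-invariant method learns an open set with distribution-free sample size, the closure of that set does not depend on them. Conversely, one invariant method learns all finite unions of bounded open boxes in the first two kinds of features. No smoothness, closedness or connectedness of Φ is assumed.

*Keywords:* Induction method; Linguistic invariance; Scale type; Vapnik–Chervonenkis dimension; Lie group.

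## 1. INTRODUCTION

An induction method turns finitely many observations into a general hypothesis. Observations must be recorded in some language, and the conclusion ought not to depend on which of several equivalent languages is used.

Goodman [2] showed how hard this demand is to meet, and Samochwalov [3] made the difficulty into an impossibility theorem. Vityaev and Novikov [1] represented changes of language by homeomorphisms of the feature space $R^n$. They exhibited a class of homeomorphisms under which no non-trivial method is invariant. They also suggested that induction must rest on *a priori* knowledge of a special type, which they did not identify.

Some invariance is attainable. There are consistent rules invariant under monotone changes of each feature, and others invariant under affine maps. The authors of Ref. 4 review these and propose looking for other large classes of nonlinear transformations. Measurement theory has a parallel question: why do so few scale types occur [5]? On the line it was answered by Narens [6] and Alper [7], for homogeneous groups whose elements are determined by a bounded number of points. Giblin and Markovic [8] classified the closed transitive circle groups that contain a non-constant path. On the sphere, Kwakkel and Tal [9] obtained partial results for groups containing the rotations.

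We settle the question of Ref. 1 under two assumptions. First, the origin of the feature space is arbitrary, so the changes of language include the translations. Second, successful induction means learning from marked examples with a sample size independent of their distribution. The changes of language may otherwise be arbitrary homeomorphisms. The knowledge that makes induction possible then turns out to consist of linear orders on separate features and one finite-dimensional geometry. In particular, if the images of a single non-empty bounded open set have finite Vapnik–Chervonenkis (VC) dimension, the whole group is of this form.

The proof uses several earlier ideas. Lemma 1 is a form of Rosenthal's independence argument [10]. Simon [11] showed that a finite VC dimension of translates constrains the boundary of a set. Following the collapse of two points along a family of hypersurfaces is suggested by the compactness arguments for collineation groups [12]. The Lie structure comes from a theorem of Gleason and Palais [13].

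## 2. THE HYPOTHESIS AND INDUCTION METHOD DEFINITIONS

The measuring procedure is fixed, so we identify a hypothesis with its *permissible set*, an open set $T\subset R^n$. A *protocol* of length $m$ is a sequence
$$pr=((x_1,\alpha_1),\dots,(x_m,\alpha_m)),\qquad x_i\in R^n,\quad \alpha_i\in\{0,1\}.$$
It is *marked by* $T$ if $\alpha_i=1$ exactly when $x_i\in T$.

**Definition 1.** An *induction method* assigns to each protocol a set $ind(pr)\subset R^n$, so that the relation $x\in ind(pr)$ is Borel for each $m$.

**Definition 2.** The method *learns* $T$ if
$$\sup_\mu\ \mathbf E\,\mu\big(ind(pr)\,\triangle\,T\big)\to0\qquad(m\to\infty).$$
Here $\mu$ ranges over all Borel probability measures, the $x_i$ are drawn independently from $\mu$, and $pr$ is marked by $T$.

Unlike Ref. 1, we allow negative examples and do not require the output to be open or connected. Without an invariance requirement, any single $T$ is learned by the method that always answers $T$.

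## 3. THE LINGUISTIC INVARIANCE REQUIREMENT

Let Φ be a group of homeomorphisms of $R^n$. It acts on protocols by moving the points and keeping the marks.

**Definition 3.** A method is *invariant* if $ind(g\,pr)=g(ind(pr))$ for all $g\in\Phi$ and all $pr$. A set is *Φ-learnable* if some invariant method learns it.

A family of sets *shatters* a finite set if it picks out all its subsets. Its VC dimension is the supremum of the sizes of shattered sets.

**Statement 1.** *If $T$ is Φ-learnable, then $\Phi T=\{gT:g\in\Phi\}$ has finite VC dimension.*

**Proof.** This is the usual lower bound [14]. Suppose $2m$ points are shattered, and let $\mu$ be uniform on them. Averaging over all markings gives a set $gT$ on which the expected error after $m$ observations is at least $1/4$. By invariance, the error on $T$ under the image of $\mu$ by $g^{-1}$ is the same. So $m$ is bounded. ■

**Theorem 1.** *Let Φ be a group of homeomorphisms of $R^n$ containing all translations. There are linear coordinates $(u,z,w)\in R^s\times R^q\times R^r$, $s+q+r=n$, with the following properties.*

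*(i) Every $g\in\Phi$ has the form*
$$g(u,z,w)=\big(\gamma_1(u_{\pi(1)}),\dots,\gamma_s(u_{\pi(s)}),\ \ell(z),\ \omega(u,z,w)\big).\tag{1}$$
*Here $\pi$ is a permutation, the $\gamma_j$ are homeomorphisms of the line, and $\ell$ belongs to a fixed Lie group $L$. The group $L$ has finitely many components, acts analytically on $R^q$, and contains the translations as a Lie subgroup.*

*(ii) If $T$ is open and $\Phi T$ has finite VC dimension, in particular if $T$ is Φ-learnable, then $\overline T=T'\times R^r$ for some $T'\subset R^{s+q}$.*

*(iii) One invariant method learns every set $U\times R^r$, where $U$ is a finite union of bounded open coordinate boxes in $R^{s+q}$.*

We call the features $u$ *ordinal*, $z$ *quantitative* and $w$ *nominal*. Sections 4–6 treat the case in which no direction is nominal. Theorem 1 is deduced in Section 7.

## 4. THE BOUNDARY OF A LEARNABLE HYPOTHESIS

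A *proper cut* is a pair $(A,B)$ of open sets, each the complement of the closure of the other. They are its *sides*, and their common boundary $J$ is its *wall*. A family of cuts *shatters* a finite set if, for every division of the set into two parts, some cut has the first part in $A$ and the second in $B$.

Two disjoint open sets with dense union extend to the proper cut $(\operatorname{int}\overline A,\operatorname{int}\overline B)$. Extending a family in this way does not increase the sizes of shattered sets, since points can be moved off finitely many nowhere dense sets.

For a vector $v$, a *$v$-passage* is a pair of points $x\in A$, $x+\lambda v\in B$ with $\lambda>0$.

**Theorem 2.** *Let Φ contain the translations and preserve a family of proper cuts. Suppose that the sizes of the shattered sets are bounded, and that for every $e\ne0$ some cut has an $e$-passage or a $(-e)$-passage. Then assertion (i) of Theorem 1 holds with $r=0$.*

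This is trivial for $n\le1$. Until its proof is complete, we assume its hypotheses and $n\ge2$.

Add the point $\infty$ to $R^n$, take the spherical metric $d$, and put $\|h\|=\sup_x d(hx,x)$. This norm is symmetric and subadditive, and it defines the compact-open topology. Conjugation by a compact set of homeomorphisms preserves smallness uniformly. Write $\tau_x$ for translation by $x$. Let $G$ be the path component of the identity in Φ. It is normal and contains the translations.

Enlarge the family by all Hausdorff limits $(K^-,K^+)$ of the pairs $(\overline A\cup\{\infty\},\overline B\cup\{\infty\})$. The sides of a limit are the complements of $K^+$ and of $K^-$, and its wall is $K^-\cap K^+$. From now on a *cut* is a member of this compact Φ-invariant family. A point on one side of a limit is on the same side of all nearby cuts, so shattered sets still have bounded size. A cut *splits* a set if both sides meet that set.

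**Lemma 1.** *Let $Z\subset R^n$ be non-empty and $\nu\ge1$. There are finitely many non-empty relatively open sets $Z_i\subset Z$ such that, for any $\nu$ cuts, some $Z_i$ is split by none of them.*

**Proof.** Suppose this fails for $\nu=1$. By induction we get any number $M$ of cuts for which all $2^M$ intersections of sides meet $Z$. Take $M=2^k$ and index the cuts by the subsets of $\{1,\dots,k\}$. Choose $x_i$ on the first side of the cuts whose index contains $i$, and on the second side of the others. Then $x_1,\dots,x_k$ are shattered, which is impossible for large $k$.

For larger $\nu$, apply the result again inside each $Z_i$, and repeat. ■

Let $N_\varepsilon(C)$ be the set of limits of $h_kC$, where $h_k\in G$ and $\sup_k\|h_k\|<\varepsilon$. If $C'\in N_\varepsilon(C)$, then $N_\delta(C')\subset N_\varepsilon(C)$ for small $\delta$.

**Definition 4.** A *window in direction $e$* consists of linear coordinates $(y,t)\in R^{n-1}\times R$ with $t$-axis parallel to $e$, an open cube $Y$, a bounded open interval $I$, and a set $N=N_\varepsilon(C)$, with two properties.

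- **(W1)** In $Y\times I$, the sides of each cut of $N$ are $\{t<\psi(y)\}$ and $\{t>\psi(y)\}$. The functions $\psi$, called *profiles*, have a common Lipschitz constant and take values in a fixed compact part of $I$.
- **(W2)** Two profiles that agree on a non-empty open set agree on $Y$.

In a window we normalize $e=(0,1)$. Profiles depend continuously on cuts in the uniform norm.

**Lemma 2.** *There is a window in every direction $e$.*

**Proof.** We use two facts about a proper cut in an open convex set $O$.

(a) If $O$ contains a $v$-passage, some $p\in J\cap O$ has $p+\lambda v\in B$ for all small $\lambda>0$. Take for $p$ the initial point of a component of $B$ on the segment. Similarly, a $(-v)$-passage gives $p\in J\cap O$ with $p+\lambda v\in A$ for all small $\lambda>0$.

(b) If $O$ contains no $(-v)$-passage, then within $O$ the set $A$ is stable under motion along $-v$. This holds because an open set that misses $B$ lies in $A$.

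*Step 1: monotonicity.* Take a proper cut with a $(\pm e)$-passage. Let $Z^+$ and $Z^-$ be the sets of $p\in J$ for which $p+\lambda e$ lies in $B$, respectively in $A$, for all small $\lambda>0$. Apply Lemma 1 to their union, which is non-empty by (a). Some $Z_i$ misses $Z^+$ or $Z^-$, since otherwise the cut translated by $-\lambda e$ would split every $Z_i$.

So there is a ball meeting exactly one of $Z^+$ and $Z^-$. Wall points are limits of both sides. Hence, after reversing $e$ if necessary, this ball contains an $e$-passage and no $(-e)$-passage.

*Step 2: a Lipschitz graph.* Take a thin cylinder $Y\times I$ around that passage, with bottom in $A$ and top in $B$. By (b), $A=\{t<\phi(y)\}$ there. The function $\phi$ is lower semicontinuous, so its continuity points form a residual set $Y^*$. Over $Y^*$, the points above the graph lie in $B$.

Apply Lemma 1 to the graph over $Y^*$, and shrink the $Z_i$ to its parts over cubes $Y_i$. Fix a horizontal coordinate vector $f$, and consider the quotients
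$$\frac{\phi(y+\lambda f)-\phi(y)}{\lambda},\qquad \lambda>0,\quad y,\ y+\lambda f\in Y_i\cap Y^*.$$
Choose $M>0$ so that every $Y_i$ has a quotient below $M$.

Suppose every $Y_i$ also has a quotient above $M$. For small $\sigma$, approximate each of these finitely many segments by a chain of steps $\sigma f$ with all vertices in $Y^*$. By continuity at the endpoints and telescoping, every $Y_i$ has single steps with quotients on both sides of $M$. The cut translated by $-\sigma(f,M)$ then splits every $Z_i$, a contradiction.

Thus all quotients over some $Y_i$ are at most $M$, and $Y_i\times I$ contains no $-(f,M)$-passage. Repeat the argument in nested cubes for all coordinate vectors and their negatives, and let $M$ be the largest bound obtained. By (b), on the last cube $\phi$ is $M$-Lipschitz in each variable.

*Step 3: property (W1).* Let $V$ consist of $e$ and the vectors $(\pm f,2M)$. Apply Lemma 1 to the Lipschitz graph, with $\nu=|V|$. Choose balls $O_i$ meeting $J$ with $\overline{O_i}\cap J\subset Z_i$. Denote the cut by $C$.

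For all $h$ in some open neighbourhood of the identity in $G$, we have $J\cap h^{-1}O_i\subset Z_i$, and $hC$ has a $v$-passage in every $O_i$ for every $v\in V$. Say that such an $h$ *spoils* $i$ if $hC$ has a $(-v)$-passage in $O_i$ for some $v\in V$. No $h$ spoils all indices. Otherwise, by (a), for small $\lambda$ the $\nu$ cuts $h^{-1}(hC-\lambda v)$ would between them split every $Z_i$.

Spoiling an index is an open condition. Choose $h_0$ that spoils as many indices as possible, and an index $i$ that it does not spoil. Then no $h$ near $h_0$ spoils $i$. Take a thin cylinder in $O_i$ around an $e$-passage of $h_0C$. By (b), property (W1) holds there for $N^0=N_\varepsilon(h_0C)$ with $\varepsilon$ small.

*Step 4: property (W2).* Let $j\ge0$ be maximal such that some $2^j$ cuts of $N^0$ shatter $j$ points and have a common profile on some cube $Y'$. Let $C_1$ be one of these cuts. Take a cube $Y_1$ with closure in $Y'$, and a small $\varepsilon_1$.

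Suppose that two members $\lim h_kC_1$ and $\lim h'_kC_1$ of $N_{\varepsilon_1}(C_1)$ have profiles that agree on an open part of $Y_1$, but not on all of $Y_1$. Apply both sequences to all $2^j$ cuts and pass to subsequential limits. As $\varepsilon_1$ is small, these limits lie in $N^0$ and divide the $j$ points as before. Over $Y_1$, each has one of the two profiles, according to the sequence used.

Add a point strictly between the two profiles. The $2^{j+1}$ limits shatter $j+1$ points and have a common profile on a cube, contrary to the choice of $j$. So $N_{\varepsilon_1}(C_1)$ and $Y_1$ give a window. ■

**Lemma 3.** *In a window, let $C'\in N$ and let $Y'\subset Y$ be an open cube. There are $\delta>0$ and finitely many closed cubes $Q_i\subset Y'$ such that $N_\delta(C')\subset N$ and the following holds. If $C_1\in N_\delta(C')$ and $C_2\in N$ have different profiles, these differ at every point of some $Q_i$.*

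**Proof.** Apply Lemma 1 with $\nu=2$ to the graph of $C'$ over $Y'$. Take $Q_i$ inside the projection of $Z_i$, and take $\delta$ small.

Suppose that the two profiles meet over every $Q_i$. By (W2) they also differ somewhere over every $Q_i$. So, for small $\lambda$, the graph of $C_1$ over each $Q_i$ is split by one of the cuts $C_2\pm\lambda e$. This remains true when $C_1$ is replaced by a close approximation $hC'$ with $\|h\|<\delta$. Since $\delta$ is small, $h^{-1}$ carries the graph of $hC'$ over $Q_i$ into $Z_i$. The two cuts $h^{-1}(C_2\pm\lambda e)$ therefore split every $Z_i$ between them, a contradiction. ■

## 5. THE ORDINAL FEATURES

Small monotone maps of the line can bring two given nearby points arbitrarily close together. We show that this behaviour occurs only in ordinal features.

Let $E_\varepsilon$ be the set of vectors $b$ for which there are $h_k\in G$ and points $a_k,b_k$ with
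$$\|h_k\|\le\varepsilon,\qquad a_k\to0,\qquad b_k\to b,\qquad |h_ka_k-h_kb_k|\to0.\tag{2}$$
These sets shrink as $\varepsilon\to0$, and their vectors have length $O(\varepsilon)$. For all small $\varepsilon$ they span the same subspace $D$.

Any segment $[0,v]$ with $v\in D$ can be followed, to within $O(\varepsilon)$, by a chain with steps in $\pm E_\varepsilon$. To see this, write $v=\sum c_ib_i$ in a basis taken from $E_\varepsilon$, and use the points $\sum\lfloor\lambda c_i\rfloor b_i$, $0\le\lambda\le1$. We call this the *chain property*.

**Lemma 4.** *Every $g\in\Phi$ permutes the cosets of $D$.*

**Proof.** Conjugate (2) by $\tau_{-gx}\,g\,\tau_x$. For $b\in E_\varepsilon$ this gives $g(x+b)-g(x)\in E_{\varepsilon'}$, where $\varepsilon'\to0$ with $\varepsilon$, uniformly for bounded $x$. So $g(x+b)-g(x)\in D$ when $\varepsilon$ is small. The chain property and continuity give $g(x+D)\subset g(x)+D$. The same holds for $g^{-1}$. ■

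Given (2), pass to a subsequence along which $h_ka_k$ converges and the measures $W\mapsto\operatorname{vol}(h_kW)$ converge weakly. Here vol is spherical volume. Let $\Sigma$ be the support of the limit measure.

The image under $h_k$ of a closed spherical ball of radius $2\varepsilon$ contains the concentric ball of radius $\varepsilon$. Hence $\Sigma$ is $2\varepsilon$-dense. Put $h_k^x=\tau_xh_k\tau_{-x}$. In a fixed compact part of a window, and for small $\varepsilon$, we have two facts.

- **(P1)** Suppose that $x$ and $x+b$ are on opposite sides of every cut of a compact family $P\subset N$. Then all limits of cuts from $h_k^xP$ have walls through the point $x+\lim h_ka_k$, which is near $x$.
- **(P2)** Suppose that a point $x+\rho$, $\rho\in\Sigma$, lies strictly between the profiles of two cuts of $N$. Then the limits of their images under $h_k^x$, along a common subsequence, have different profiles.

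Fact (P1) is immediate from (2). For (P2), the images of a neighbourhood of $x+\rho$ stay between the profiles and have volume bounded below.

**Lemma 5.** *In a window whose direction $e$ lies in $D$, all profiles are affine.*

**Proof.** Suppose that $C'\in N$ has a non-affine profile. Take $Q_1,\dots,Q_M$ and $\delta$ from Lemma 3. Decrease $\delta$ so that no cut of $N_\delta(C')$ has an affine profile.

For $j=0,\dots,M$ we construct a compact connected family $P_j\subset N_{\delta_j}(C')$, with $\delta_j<\delta$, such that:

- its profiles are not all equal;
- its graphs have a common point over the interior of each of $Q_1,\dots,Q_j$.

The family $P_M$ will contradict Lemma 3. For $P_0$ take small vertical translates of $C'$.

Given $P_j$, fix $C_*\in P_j$, with profile $\psi$. Apply Lemma 3 to $C_*$ and the interior of $Q_{j+1}$, obtaining a finite list of cubes $Q$.

For each listed $Q$ there is a vector $a$ such that $\psi(y+a)-\psi(y)$ is non-constant on the convex set $\operatorname{int}Q\cap(Y-a)$. Otherwise $\psi$ would be affine on $Q$, and then affine with the same slope throughout $Y$. Non-constancy persists for nearby $a$. By the intermediate value theorem, the differences $p'-p$ therefore cover an open ball $U_Q$. Here $p$ runs over the graph of $\psi$ above $Q$, and $p'$ over its graph above a fixed compact part of $Y$.

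Now take $\varepsilon$ small relative to all choices made so far. There is $b\in E_\varepsilon$ for which the profile of $C_*-b$ is not $\psi$. Otherwise the chain property, applied to a small multiple of $e\in D$, would put a vertical segment in the graph of $\psi$. Fix the corresponding $h_k$ and $\Sigma$.

By Lemma 3, for some listed $Q$ all the points $p+b$ lie strictly on one side of the graph. Assume they lie above it; the other case is symmetric. Choose $\rho\in\Sigma\cap U_Q$. Take $\eta>0$ so small that $\rho-\eta e\in U_Q$ and all the points $p+b-\eta e$ are still above the graph. Write $\rho-\eta e=p'-p$ and put $x=p-\eta e$. Then
$$x\text{ is below the graph},\qquad x+b\text{ is above it},\qquad x+\rho\text{ is on it}.$$

For small $\theta>0$, consider the cuts of $P_j$ whose profiles are within $\theta$ of $\psi$. Let $P$ be the component of $C_*$ in this closed set. Since $P_j$ is a continuum with non-constant profile, $P$ contains a profile $\psi'$ at distance exactly $\theta$ from $\psi$.

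By (W2), $\psi'\ne\psi$ on a dense set. So we can move $x$ by at most $2\theta$ to place $x+\rho$ strictly between $\psi$ and $\psi'$. If $\theta$ is small enough, every cut of $P$ still separates $x$ from $x+b$.

Let $P_{j+1}$ be a subsequential Hausdorff limit of $h_k^xP$, chosen so that the images of the old common points also converge. It is compact and connected. Since $\varepsilon$ is small, it lies in $N_{\delta_{j+1}}(C')$ for some $\delta_{j+1}<\delta$, and the old common points remain over the interiors of their cubes. By (P1) there is a new common point over the interior of $Q_{j+1}$. By (P2) the profiles are not all equal. This completes the construction. ■

Call a linear form $u$ *ordinal* if it does not vanish on $D$ and every $g\in G$ permutes its level hyperplanes. Then $u\circ g=\gamma\circ u$ for a homeomorphism $\gamma$ of the line.

**Lemma 6.** *For every non-zero $e\in D$ there is an ordinal form $u$ with $u(e)\ne0$.*

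**Proof.** Take a window $N=N_{\varepsilon_0}(C)$ in direction $e$. Let $g_\lambda$, $0\le\lambda\le1$, be a path in $G$ starting at the identity, with $\|g_\lambda\|<\varepsilon_0$. By Lemma 5, the graph of $g_\lambda C$ lies in a level set of a linear form $\xi_\lambda$ with $\xi_\lambda(e)=1$. We claim that $\xi_\lambda$ is constant.

Suppose not. Choose $b^{(m)}\in E_{1/m}$ with $\xi_0(b^{(m)})\ne0$. The functions $\lambda\mapsto\xi_\lambda(b^{(m)})$ lie in a finite-dimensional space. After normalization, a subsequence converges uniformly to a non-zero function $\lambda\mapsto\xi_\lambda(b^*)$.

On a component of the set where this limit is non-zero, $\xi_\lambda$ is non-constant. Choose $[\lambda',\lambda'']$ in such a component with $\xi_{\lambda'}\ne\xi_{\lambda''}$. For $b=b^{(m)}$ far along the subsequence, $\xi_\lambda(b)\ne0$ on this interval.

The short vectors on which $\xi_{\lambda'}$ and $\xi_{\lambda''}$ have opposite signs form a fixed non-empty open set. For large $m$ it contains $\rho-b/2$ for some $\rho\in\Sigma$. Then $\xi_\lambda(\rho-b/2)=0$ for some $\lambda\in[\lambda',\lambda'']$.

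Place $x+b/2$ on the graph of $g_\lambda C$ over the centre of $Y$. This graph separates $x$ from $x+b$ and passes through $x+\rho$. Translate it slightly up and slightly down, and apply (P1) and (P2). We obtain distinct affine profiles $\psi'\le\psi''$ that meet at an interior point. This is impossible, and the claim follows.

Put $u=\xi_0$. Apply the claim to the conjugates of a small path by a bounded set of translations. It shows that, in any given bounded region, the end of a sufficiently small path carries connected subsets of level hyperplanes of $u$ into level hyperplanes. Subdividing an arbitrary path, we see that every $g\in G$ does the same for every segment. So $u$ is ordinal. ■

**Lemma 7.** *The ordinal forms, taken up to proportionality, restrict to a basis of $D^*$. The group Φ permutes their families of level hyperplanes.*

**Proof.** They span $D^*$ by Lemma 6. For each ordinal form $u$, some $g\in G$ induces a non-affine $\gamma$. Indeed, if $h_k$ in (2) induced affine maps, their slopes would be near 1, which is impossible when $u(b)\ne0$.

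Suppose that pairwise non-proportional ordinal forms $u_1,\dots,u_k$ are minimally dependent on $D$. Then $k\ge2$. After rescaling, they map $D$ onto $\{\sum t_i=0\}$. By Lemma 4, for $g\in G$ the function $\sum\gamma_i(u_i(x))$ is constant on the cosets of $D$. Hence
$$\gamma_1(u_1(x)+t)-\gamma_1(u_1(x))=\gamma_2(u_2(x))-\gamma_2(u_2(x)-t)$$
for all $x$ and $t$. The values $u_1(x)$ and $u_2(x)$ vary independently. So the increments of $\gamma_1$ do not depend on the base point, and $\gamma_1$ is affine for every $g$. This is a contradiction.

Now let $g\in\Phi$ and let $u$ be ordinal. The images under $g$ of the level hyperplanes of $u$ form a $G$-invariant partition. Being invariant under translations, it consists of the cosets of a closed subgroup. That subgroup is homeomorphic to $R^{n-1}$, so it is a hyperplane. By Lemma 4 it does not contain $D$. It is therefore the kernel of an ordinal form. ■

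## 6. THE QUANTITATIVE FEATURES

In a window, call a vector *steep* if its slope exceeds the Lipschitz constant in absolute value. By Lemma 2 and compactness, we can fix finitely many windows such that every non-zero vector is steep in one of them. In particular, any two sufficiently close distinct points are on opposite sides of some cut.

**Lemma 8.** *For every $\varepsilon>0$ there is a finite set $S$ such that $\|g\|<\varepsilon$ for every $g\in\Phi$ that fixes $S$ pointwise.*

**Proof.** Suppose not. Then there are a closed ball about 0 and a small $\eta>0$ such that, for every finite $S$, some element fixing $S$ moves a point of the ball by at least $\eta$. Including 0 in $S$, we may take the displacement to be exactly $\eta$.

By compactness there are $a,b$ with $|a-b|=\eta$ and the following property. For every finite $S$, elements fixing $S$ carry points arbitrarily near $a$ to points arbitrarily near $b$. Take a cut with $a$ and $b$ on opposite sides, say $a\in A$ and $b\in B$.

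Choose $g_i\in\Phi$ and $x_i$ successively. Let $g_i$ fix $a$, $b$, and all $x_l$ and $g_lx_l$ with $l<i$. Let $x_i$ and $g_ix_i$ be so near $a$ and $b$ that every product $g_1^{\alpha_1}\cdots g_{i-1}^{\alpha_{i-1}}$, $\alpha_l\in\{0,1\}$, sends them into $A$ and $B$ respectively.

Then $g_1^{\alpha_1}\cdots g_M^{\alpha_M}x_i$ lies in $A$ when $\alpha_i=0$ and in $B$ when $\alpha_i=1$. So $x_1,\dots,x_M$ are shattered for every $M$, a contradiction. ■

**Lemma 9.** *If $D=0$, some finite set is fixed pointwise by no element of $G$ except the identity.*

**Proof.** *Step 1.* We show that for every ball $U$ there is a finite set $S_U$ such that every element of $G$ fixing $S_U$ pointwise is the identity on $U$.

Since $D=0$, the elements of $G$ of sufficiently small norm are equicontinuous on any given bounded set. Otherwise their inverses, conjugated by a translation, would satisfy (2) with $b\ne0$.

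Let $H\subset G$ be a subgroup whose elements all have sufficiently small norm. Take one of the fixed windows, with central cut $C$ and profile $\psi$. We claim that $hC$ has profile $\psi$ for all $h\in H$.

If not, Lemma 3 gives a cube $Q$, from a fixed finite list, over which the profile of $hC$ is at least $\psi+\eta$ or at most $\psi-\eta$, for some $\eta>0$. The two cases are symmetric, so assume the first. Let $p$ be the point of the graph of $\psi$ over the centre of $Q$. All points $h^kp$ lie in $Q\times I$, because all powers of $h$ are small. By induction they lie on or above $\psi+\eta$ for $k\ge1$.

On the other hand, there are $k>l$ with $h^kp$ and $h^lp$ arbitrarily close. By equicontinuity, $h^{k-l}p$ is then arbitrarily close to $p$. This contradiction proves the claim.

Now let $H$ be the pointwise stabilizer in $G$ of a set $S_U$ from Lemma 8, with $\varepsilon$ very small. For $x\in U$, conjugate $H$ by the translation that takes $x$ to the central point of the graph in a window. The claim shows that $hx-x$ is not steep in that window. This holds for all the fixed windows, so $hx=x$.

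*Step 2.* It remains to show that an element $g\in G$ equal to the identity on a ball about 0 is the identity.

Suppose not. Then $g$ is not a translation. So, for some small vector $a$, the path $h_\lambda=\tau_{-\lambda a}g^{-1}\tau_{\lambda a}g$, $0\le\lambda\le1$, is non-constant and fixes a smaller ball pointwise. Take the largest open ball about 0 that the whole path fixes pointwise. Some point $x_0$ of its boundary is a limit of points moved by the path.

Fix $M$, and take a moved point $x$ with $|x-x_0|<|x_0|/M$. For $i=1,\dots,M$, put $x_i=x+ix_0/M$, and let $h^i$ be the path conjugated by translation through $ix_0/M$. Then $h^i$ moves $x_i$ and fixes $x_l$ for $l<i$. All the $x_i$ lie in a ball $U$ that does not depend on $M$.

We may replace $h^i$ by a short subpath, multiplied on the left by the inverse of its first element. In this way we can make it arbitrarily small, while its end still moves $x_i$ by some $\delta_i>0$. Do this in the order $i=M,\dots,1$, so that any product $h^1_{\lambda_1}\cdots h^{i-1}_{\lambda_{i-1}}$ moves $x_i$ and $h^i_1x_i$ by less than $\delta_i/3$. Put
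$$F(\lambda_1,\dots,\lambda_M)=h^1_{\lambda_1}\cdots h^M_{\lambda_M}.$$

Values of $F$ on the faces $\lambda_i=0$ and $\lambda_i=1$ differ at $x_i$. By Step 1 they differ on $S_U$. Thus evaluation on $S_U$ maps the boundary of $[0,1]^M$ continuously into $R^{n|S_U|}$ and identifies no antipodal points. For $M>n|S_U|$ this contradicts the Borsuk–Ulam theorem. ■

**Proof of Theorem 2.** We use induction on $n$.

Suppose first that $D=0$. Gleason and Palais [13] proved that a locally arcwise connected topological group whose compact metrizable subspaces have bounded dimension is a Lie group. Give $G$ the topology generated by the arc components of open sets. This is a locally arcwise connected group topology with the same paths [13]. By Lemma 9, $G$ maps continuously and injectively into a Euclidean space. Hence $G$ is a connected Lie group.

Let $G_0$ be the stabilizer of 0. The translations form a Lie subgroup acting simply transitively on $G/G_0$. So the identification of $R^n$ with $G/G_0$ is an analytic diffeomorphism, and the action is analytic.

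Let $\mathcal A$ be the real algebraic group of automorphisms of the Lie algebra of $G$ that preserve the subalgebra of $G_0$. The stabilizer of 0 in the universal cover $\widetilde G$ is connected, because $R^n$ is simply connected. So $\widetilde G\rtimes\mathcal A$ acts analytically on $R^n$. Let $L$ be its effective quotient. It has finitely many components.

An element of Φ that fixes 0 is determined by the continuous automorphism it induces on $G$, and so lies in $L$. Thus $\Phi\subset L$, which is (1) with $s=r=0$.

Now suppose that $D\ne0$. Take as coordinates the ordinal forms $u$ of Lemma 7 and linear coordinates $z$ on $R^n/D$. By Lemmas 4 and 7, every $g\in\Phi$ acts on $u$ as in (1), and on $z$ by a homeomorphism $\ell$. The maps $\ell$ form a group containing the translations. Each of them is induced by an element of Φ that preserves the slice $\{u=0\}$, as we see by composing $g$ with a translation.

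Take those proper cuts of the original family whose walls are nowhere dense in this slice. Extend their traces to proper cuts of the slice. The resulting family is invariant under the maps $\ell$ and shatters only sets of bounded size.

Let $e$ be a direction in the slice. A proper cut with a $(\pm e)$-passage has such passages in an open set of parallel slices. By the Kuratowski–Ulam theorem, its wall is nowhere dense in one of these. Translating that slice to $\{u=0\}$ gives the required passage.

The induction hypothesis therefore applies to the maps $\ell$, and (1) follows. ■

## 7. THE SOURCE OF PARADOXICALITY

**Proof of Theorem 1.** Let $\mathcal T$ be the collection of open sets $T$ for which $\Phi T$ has finite VC dimension. It is Φ-invariant. The vectors $v$ with $\overline T+v=\overline T$ for all $T\in\mathcal T$ form a closed subgroup $K'$ of $R^n$. Its identity component $K$ is a linear subspace.

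Since $\mathcal T$ is invariant under translations, two points belong to exactly the same closures $\overline T$ if and only if their difference lies in $K'$. So Φ permutes the cosets of $K'$, and hence their components, the cosets of $K$. Take $w$ as coordinates along $K$. Then (ii) holds.

Finitely many sets $T_i\in\mathcal T$ already have $K$ as the largest subspace that preserves all their closures. The union of the families $\Phi T_i$ has finite VC dimension. The cuts $(\operatorname{int}\overline T,\ R^n\setminus\overline T)$ of its members descend to $R^n/K$.

A proper cut with no $(\pm e)$-passage is invariant along $e$, by fact (b) in the proof of Lemma 2. So these cuts satisfy the hypotheses of Theorem 2 on $R^n/K$. This proves (i).

To prove (iii), we first show that the sets $\ell^{-1}Q$, with $\ell\in L$ and $Q$ an open box in $[-j,j]^q$, have finite VC dimension. A shattered set lies in some $\ell_0^{-1}Q$. After applying $\ell_0$, we may assume that it lies in $[-j,j]^q$.

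The columns of the matrix $V(z)=(d\ell_z)^{-1}$ are pullbacks of constant vector fields. They therefore belong to the Lie algebra of $L$, a finite-dimensional space of analytic fields. Moreover,
$$\ell(z)=\ell(0)+\int_0^1V(\lambda z)^{-1}z\,d\lambda .$$
For $z\in[-j,j]^q$ and $V$ invertible on this cube, the integrand is globally subanalytic in $(V,z,\lambda)$. We use three published facts.

- Parametric integrals of globally subanalytic functions are definable in the structure $R_{an,\exp}$ [15].
- This structure is o-minimal [16].
- Definable families of sets in an o-minimal structure have finite VC dimension [17].

Together they give the required bound.

Let $\mathcal H_j$ consist of the unions of at most $j$ sets $P\times\ell^{-1}Q\times R^r$, where $P$ is a bounded open box in $R^s$ and $\ell,Q$ are as above. This family is Φ-invariant by (1), and it has finite VC dimension $d_j$.

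By Ref. 18, every family of subsets of $\{1,\dots,m+1\}$ of VC dimension $d$ admits a rule that predicts each mark from the other $m$ marks and makes at most $d$ errors on each member. Fix such a rule for every family. Given a protocol and a new point, apply the rule to the trace of $\mathcal H_j$ on the $m+1$ points, under each of their numberings. Answer by majority, and answer 0 in case of a tie or inconsistent marks.

This method depends only on traces and marks, so it is invariant. It is Borel, since the tuples on which a given marking is realized form a σ-compact set. By exchangeability, its expected error on a member of $\mathcal H_j$ is at most $2d_j/(m+1)$.

Finally, let $j=j(m)$ tend to infinity so slowly that $d_{j(m)}/m\to0$. Every set in (iii) belongs to $\mathcal H_j$ for all large $j$, so the resulting method learns it. ■

In the following consequences Φ contains the translations.

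**Consequence 1.** *Some non-empty bounded open set is Φ-learnable if and only if $r=0$. In that case one invariant method learns all finite unions of bounded open boxes in the coordinates $(u,z)$.*

**Consequence 2.** *Let $n\ge2$, and let Φ contain one non-trivial homeomorphism that is the identity outside a ball. Then no non-empty bounded open set is Φ-learnable.*

Indeed, a map of the form (1) with $r=0$ is either analytic, or has every component independent of some variable. In both cases it is determined by its values outside a ball. So a single one of the twists constructed in Ref. 1, together with the translations, already prevents the learning of every bounded hypothesis.

**Consequence 3.** *Let $n\ge2$, and let Φ contain a connected group of linear maps that acts irreducibly. Then either Φ lies in a Lie group of analytic transformations, or every Φ-learnable open set is empty or dense.*

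Indeed, the subspace $K$ is 0 or $R^n$. Also $s=0$, because a connected linear group that permutes finitely many hyperplanes preserves each of them.

The theorem also applies to methods in the original sense of Ref. 1, which use only positive examples. If such a method is invariant, the sets it produces from the initial hypothesis $R^n$ form a Φ-invariant family. By (ii), either the closures of all these sets ignore the nominal features, or the family has infinite VC dimension.

The paradox of Ref. 1 arises from a change of language that keeps the protocol and exchanges a permitted point with a forbidden one. Lemma 8 shows what replaces it when $r=0$. The readings of a suitable finite set of objects, together with the knowledge that the language belongs to Φ, determine the readings on any given bounded region to any prescribed accuracy, by deduction alone. Formula (1) says what this knowledge is: the order of the values of each ordinal feature, and the geometry of the group $L$.

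Both standing assumptions were used in the proof. We make no claim about groups that do not contain the translations, or about methods whose sample size may depend on the distribution.
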